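# A Short Proof of Statistical Consistency for Inverse Linear-Quadratic Tracking with Random Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Optimal Control (IOC) recovers the cost that an agent minimizes from records of its motion. Zhang, Ringh, Jiang, Li and Hu proposed a convex estimator of the state weight in linear-quadratic tracking with a random horizon, together with a consistency theorem. We give a short, self-contained proof of that theorem for the same estimator.

Our assumptions are implied by theirs. The system is controllable with an invertible state matrix, the noise is independent and centered with known covariance, and the true weight lies in the search set. The initial state is square integrable. The longest horizon exceeds the state dimension and occurs with positive probability and a nonsingular initial covariance.

One chain of trace inequalities bounds the parameter error in terms of the error in a second-moment matrix. It gives both uniqueness for the expected objective and almost sure consistency for independent, identically distributed trajectories. Neither a compact feasible set nor a uniform law of large numbers is needed. If fourth moments are finite, the weight estimate from $M$ trajectories has mean squared error $O(1/M)$.

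## 1 Introduction

An optimal controller is specified by its cost function, which is often harder to write down than the desired behavior is to demonstrate. IOC, which goes back to Kalman [1], infers the cost from demonstrations. When these are noisy, a basic requirement is that the estimate converge to the true cost as their number grows. For finite-horizon linear-quadratic problems, such results were obtained for a nonconvex estimator in [2] and for a convex one in [3]. Zhang, Ringh, Jiang, Li and Hu [4] treated tracking with process noise and a random horizon. Zhang and Ringh [5] later considered indefinite costs and observation noise, which we do not treat here.

The argument in [4], however, has many stages. It bounds the expected objective from below by a Schur factorization and shows that the true parameter attains the bound. It then shows that every minimizer obeys the Riccati recursion, and appeals to the identifiability argument of [2]. To pass to finite data it uses compactness of the feasible set, a uniform law of large numbers [6] and a general theorem on M-estimators [7]. The proofs of three supporting lemmas are omitted or sketched, and the feasible set is in fact unbounded (Remark 1). General results on convex M-estimators [8, 9] can dispense with compactness, but they leave the minimizer of the expected objective to be identified separately.

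In this note we prove both theorems of [4] from one deterministic inequality. The objective is a trace against a data matrix whose mean is annihilated by the true constraint matrix. This reduces the problem to showing that a homogeneous *linear* system has only the zero solution. Optimality, uniqueness and consistency then follow together, and a short coercivity argument gives existence for every sample size. Beyond elementary linear algebra and analysis, we use only the classical linear-quadratic feedback law and the ordinary strong law of large numbers.

Several ingredients come from earlier work. The estimator and the telescoping behind Lemma 1 are from [4]. Pairing a nonnegative Bellman residual with moments of the data is the viewpoint of [10, 11]. The use of closed-loop invertibility and controllability in Lemma 2 is adapted from [2, Thm. 2.1]. Obtaining error bounds from complementarity is an established idea in semidefinite programming; see [12] and especially [13, Lem. 3]. Our contribution is the direct route that joins these ideas, and we prove each of these ingredients in the form needed.

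*Notations:* $\mathbb S^n_+$ is the set of symmetric positive semidefinite $n\times n$ matrices, and $\succeq$ is the associated order. We write $i:j$ for $i,\dots,j$ and $\|\cdot\|_F$ for the Frobenius norm. For a vector or a tuple of arrays, $\|\cdot\|$ is the Euclidean norm of all its entries. The indicator of an event $E$ is $\mathbb 1_E$.

## 2 Problem formulation

The matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, the longest horizon $\nu$ (called $\nu_2$ in [4]) and the reference signal $x^r_{1:\nu}$ are known. The initial state $\bar x\in\mathbb R^n$, the horizon $N\in\{1,\dots,\nu\}$ and the noise vectors $w_t\in\mathbb R^m$ are random. Given $(\bar x,N)$, the agent starts at time $s:=\nu-N+1$ and uses the feedback law that solves

$$
\begin{aligned}
\min\quad&\mathbb E_w\Big[\sum_{t=s}^{\nu}\tfrac12(x_t-x_t^r)^T\bar Q(x_t-x_t^r)+\sum_{t=s}^{\nu-1}\tfrac12\|u_t\|^2\Big]\\
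\text{s.t.}\quad&x_{t+1}=Ax_t+B(u_t+w_t),\quad t=s:\nu-1,\qquad x_s=\bar x .
\end{aligned}\tag{1}
$$

For $t<s$ we set $x_t=0$ and $u_t=0$. The task is to estimate $\bar Q$ from independent copies of $(N,x_{1:\nu})$.

**Assumption 1 (Horizon).** $\nu\ge n+1$ and $\mathbb P(N=\nu)>0$.

**Assumption 2 (Dynamics).** $(A,B)$ is controllable and $A$ is invertible.

**Assumption 3 (Noise).** $(\bar x,N),w_1,w_2,\dots$ are independent. Each $w_t$ has mean zero and the known finite covariance $\Sigma_w$.

**Assumption 4 (Excitation).** $\mathbb E\|\bar x\|^2<\infty$ and $\operatorname{cov}(\bar x\mid N=\nu)\succ0$.

**Assumption 5 (Search set).** $\bar Q\in\mathbb G(\varphi):=\{Q\in\mathbb S^n_+:\|Q\|_F\le\varphi\}$, where $0<\varphi<\infty$.

In [4] it is also assumed that $B$ has full column rank, that $\Sigma_w\succ0$ and that the $w_t$ are identically distributed. We do not need these three conditions.

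## 3 Main results

We first recall the optimization problem of [4]. Let $\mathcal L$ be the linear space of tuples $\theta=(Q,q_{1:\nu},P_{1:\nu},\eta_{1:\nu},\xi_{1:\nu-1})$, with $Q,P_t$ symmetric $n\times n$ matrices, $q_t,\eta_t\in\mathbb R^n$ and $\xi_t\in\mathbb R$, that satisfy

$$
P_\nu=Q,\qquad \eta_\nu=q_\nu,\qquad q_t=-Qx_t^r\quad(t=1:\nu).
$$

For $t=1:\nu-1$ define

$$
H_t:=\begin{bmatrix}R_t&S_t&g_t\\ S_t^T&A^TP_{t+1}A+Q-P_t&\beta_t\\ g_t^T&\beta_t^T&\xi_t\end{bmatrix},
\qquad
\begin{aligned}
R_t&:=B^TP_{t+1}B+I,& g_t&:=B^T\eta_{t+1},\\
S_t&:=B^TP_{t+1}A,& \beta_t&:=q_t+A^T\eta_{t+1}-\eta_t,
\end{aligned}
$$

and let $H:=\operatorname{diag}(H_1,\dots,H_{\nu-1})$. The feasible set is

$$
\mathcal D:=\{\theta\in\mathcal L:\ Q\in\mathbb G(\varphi),\ P_1,\dots,P_\nu\succeq0,\ H\succeq0\}.
$$

With $v_t(x):=\frac12x^TP_tx+\eta_t^Tx$, the loss of one trajectory is

$$
\psi(\theta):=v_\nu(x_\nu)-v_s(x_s)+\sum_{t=s}^{\nu-1}\Big(\tfrac12\xi_t+\tfrac12x_t^TQx_t+q_t^Tx_t-\tfrac12\operatorname{tr}(B^TP_{t+1}B\Sigma_w)\Big),
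$$

and the problem with the expected objective is

$$
\min_{\theta\in\mathcal D}\ \Psi(\theta):=\mathbb E[\psi(\theta)].\tag{2}
$$

Given $Q\succeq0$, $P_{t+1}\succeq0$, $q_t$ and $\eta_{t+1}$, put $K_t:=R_t^{-1}S_t$. The *Riccati step* is the choice

$$
P_t=A^TP_{t+1}A+Q-S_t^TK_t,\qquad \eta_t=q_t+A^T\eta_{t+1}-K_t^Tg_t,\qquad \xi_t=g_t^TR_t^{-1}g_t .\tag{3}
$$

It satisfies the constraints at time $t$, because it gives

$$
\begin{aligned}
H_t&=\begin{bmatrix}R_t&S_t&g_t\end{bmatrix}^TR_t^{-1}\begin{bmatrix}R_t&S_t&g_t\end{bmatrix}\succeq0,\\
P_t&=Q+K_t^TK_t+(A-BK_t)^TP_{t+1}(A-BK_t)\succeq0 .
\end{aligned}\tag{4}
$$

Taking $Q=\bar Q$ and applying (3) for $t=\nu-1,\dots,1$ defines the true parameter $\bar\theta\in\mathcal D$. We mark quantities evaluated at $\bar\theta$ by a bar and write $\Delta\theta:=\theta-\bar\theta$, $\Delta H:=H-\bar H$, and so on. Note that $\Delta H$ is linear in $\Delta\theta\in\mathcal L$.

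By standard dynamic programming (cf. [14, Sec. 4.1]), the optimal control in (1) is determined by

$$
\bar R_tu_t+\bar S_tx_t+\bar g_t=0,\qquad t=s:\nu-1.\tag{5}
$$

Define

$$
z_t:=\mathbb 1_{\{t\ge s\}}\begin{bmatrix}u_t^T&x_t^T&1\end{bmatrix}^T,\qquad Z_t:=\mathbb E[z_tz_t^T],\qquad Z:=\operatorname{diag}(Z_1,\dots,Z_{\nu-1})\succeq0 .
$$

For each value of $N$, the states and controls are affine in $(\bar x,w_{1:\nu-1})$, so $Z$ and $\Psi$ are finite. By (4) and (5), $\bar H_tz_t=0$, and hence

$$
\bar HZ=Z\bar H=0.\tag{6}
$$

Two lemmas prepare the main estimate. The first expresses the loss through $H$.

**Lemma 1 (Trace form).** *Under Assumptions 3–5, there is an integrable random symmetric matrix $Y$ with $\mathbb E[Y]=Z$ such that*

$$
\psi(\theta)-\psi(\bar\theta)=\tfrac12\operatorname{tr}(\Delta H\,Y)\qquad\text{for all }\theta\in\mathcal L .
$$

*Proof.* For any $z=[u^T\ x^T\ 1]^T$, expanding the quadratic form gives

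$$
\tfrac12z^TH_tz=\tfrac12\|u\|^2+v_{t+1}(Ax+Bu)-v_t(x)+\tfrac12\xi_t+\tfrac12x^TQx+q_t^Tx .
$$

Insert $\zeta_t:=[(u_t+w_t)^T\ x_t^T\ 1]^T$ and sum over $t=s:\nu-1$. By the dynamics, the terms in $v_t$ telescope. Moreover, $W:=\operatorname{diag}(\Sigma_w,0,0)$ satisfies $\operatorname{tr}(H_tW)=\operatorname{tr}(B^TP_{t+1}B\Sigma_w)+\operatorname{tr}\Sigma_w$. Hence, with

$$
Y_t:=\mathbb 1_{\{t\ge s\}}(\zeta_t\zeta_t^T-W),\qquad Y:=\operatorname{diag}(Y_1,\dots,Y_{\nu-1}),
$$

we have

$$
\psi(\theta)=\tfrac12\operatorname{tr}(HY)+\tfrac12\sum_{t=s}^{\nu-1}\big(\operatorname{tr}\Sigma_w-\|u_t+w_t\|^2\big).
$$

The last sum does not depend on $\theta$. Finally, $w_t$ is centered, has covariance $\Sigma_w$ and is independent of $(s,x_t,u_t)$, so $\mathbb E[Y_t]=Z_t$. ∎

**Lemma 2 (Identifiability).** *Under Assumptions 1–5, there is $a>0$ such that*

$$
\operatorname{tr}(\Delta H\,Z\,\Delta H)\ge a\|\Delta\theta\|^2\qquad\text{for all }\theta\in\mathcal L .
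$$

*Proof.* The left side equals $\sum_t\mathbb E\|\Delta H_tz_t\|^2$, a nonnegative quadratic form in $\Delta\theta$ on the finite-dimensional space $\mathcal L$. It suffices to show that it vanishes only at $\Delta\theta=0$.

Suppose that it vanishes, and condition throughout on the event $N=\nu$, which has positive probability. Then $\Delta H_tz_t=0$ almost surely for $t=1:\nu-1$. With $y_t:=Ax_t+Bu_t$, the three block rows read

$$
B^T(\Delta P_{t+1}y_t+\Delta\eta_{t+1})=0,\tag{7a}
$$

$$
A^T(\Delta P_{t+1}y_t+\Delta\eta_{t+1})+(\Delta Q-\Delta P_t)x_t+\Delta q_t-\Delta\eta_t=0,\tag{7b}
$$

$$
\Delta g_t^Tu_t+\Delta\beta_t^Tx_t+\Delta\xi_t=0.\tag{7c}
$$

By (5), $y_t$ equals $F_tx_t$ plus a constant, where $F_t:=A-B\bar K_t$. The equation $\bar R_t\bar K_t=\bar S_t$ says that $\bar K_t=B^T\bar P_{t+1}F_t$. Thus $(I+BB^T\bar P_{t+1})F_t=A$, and $F_t$ is invertible. Since

$$
\operatorname{cov}(x_{t+1})=F_t\operatorname{cov}(x_t)F_t^T+B\Sigma_wB^T,
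$$

Assumption 4 gives $\operatorname{cov}(x_t)\succ0$ for every $t$. The coefficients of $x_t$ in (7a) and (7b) must therefore vanish:

$$
B^T\Delta P_{t+1}F_t=0,\qquad \Delta P_t=\Delta Q+A^T\Delta P_{t+1}F_t,\qquad t=1:\nu-1.\tag{8}
$$

We claim that, for $k=0:\nu-2$,

$$
(A^kB)^T\Delta P_t=0,\qquad t=k+2:\nu .\tag{9}
$$

For $k=0$, cancel $F_t$ in the first equation of (8). If (9) holds for some $k<\nu-2$, then $(A^kB)^T$ also annihilates $\Delta Q=\Delta P_\nu$. Multiplying the second equation of (8) by $(A^kB)^T$ leaves $(A^{k+1}B)^T\Delta P_{t+1}F_t=0$ for $t=k+2:\nu-1$. Cancelling $F_t$ gives (9) for $k+1$.

Since $n-1\le\nu-2$, we may take $t=\nu$ and $k=0:n-1$ in (9), and controllability gives $\Delta Q=0$. By the definition of $\mathcal L$, also $\Delta P_\nu=0$, $\Delta\eta_\nu=0$ and all $\Delta q_t=0$. Going backward in time, (8) gives all $\Delta P_t=0$, and then (7b) gives all $\Delta\eta_t=0$. Finally, (7c) gives $\Delta\xi_t=0$. ∎

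The next theorem contains [4, Thm. 1].

**Theorem 1 (Error bound and uniqueness).** *Under Assumptions 1–5, there is a constant $C$ with the following property. If $\hat Z$ is a symmetric matrix, and $\theta\in\mathcal L$ satisfies $H\succeq0$ and $\operatorname{tr}(\Delta H\,\hat Z)\le0$, then*

$$
\frac{\|\theta-\bar\theta\|}{1+\|\theta-\bar\theta\|}\le C\,\|\hat Z-Z\|_F .\tag{10}
$$

*In particular, $\bar\theta$ is the unique optimal solution of (2).*

*Proof.* Since $H\succeq0$, we have $H^2\preceq\|H\|_FH$. Start from Lemma 2 and use (6) for both equalities:

$$
\begin{aligned}
a\|\Delta\theta\|^2&\le\operatorname{tr}(\Delta H\,Z\,\Delta H)=\operatorname{tr}(H^2Z)\\
&\le\|H\|_F\operatorname{tr}(HZ)=\|H\|_F\operatorname{tr}(\Delta H\,Z)\\
&\le\|H\|_F\operatorname{tr}\big(\Delta H(Z-\hat Z)\big)\le\|H\|_F\,\|\Delta H\|_F\,\|\hat Z-Z\|_F .
\end{aligned}
$$

Choose $b\ge\|\bar H\|_F$ such that $\|\Delta H\|_F\le b\|\Delta\theta\|$ on $\mathcal L$. Then $\|H\|_F\le b(1+\|\Delta\theta\|)$, and (10) follows with $C=b^2/a$.

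If $\theta\in\mathcal D$ and $\Psi(\theta)\le\Psi(\bar\theta)$, then $\operatorname{tr}(\Delta H\,Z)\le0$ by Lemma 1. Taking $\hat Z=Z$ in (10) gives $\theta=\bar\theta$. ∎

We now turn to the estimator. Consider independent, identically distributed trials of the agent. Let $s^i$, $\psi^i$ and $Y^i$ be the starting time, the loss and the matrix of Lemma 1 in trial $i$. The estimator of [4] solves

$$
\min_{\theta\in\mathcal D}\ \Psi^o(\theta):=\frac1M\sum_{i=1}^M\psi^i(\theta).\tag{11}
$$

In [4] the same sum is grouped by horizon length.

**Lemma 3 (Existence).** *For $0<\varphi<\infty$, problem (11) has an optimal solution for every $M\ge1$ and every data set.*

*Proof.* Let $\tau:=\min_is^i$. The objective depends only on $(Q,q_{1:\nu},P_{\tau:\nu},\eta_{\tau:\nu},\xi_{\tau:\nu-1})$, which we call the tail of $\theta$. Put $\sigma:=\sum_{t=\tau}^{\nu-1}\xi_t$, and let $c$ denote constants that do not depend on $\theta\in\mathcal D$.

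On $\mathcal D$, the variables $Q$ and $q_t$ are bounded. So are the $P_t$, because $P_\nu=Q$ and $0\preceq P_t\preceq A^TP_{t+1}A+Q$. We have $\xi_t\ge0$, and the $2\times2$ principal minors of $H_t\succeq0$ give $\|\beta_t\|^2\le c\,\xi_t$. From $\eta_\nu=q_\nu$ and $\eta_t=q_t+A^T\eta_{t+1}-\beta_t$ we obtain $\|\eta_t\|\le c(1+\sqrt\sigma)$ for $t\ge\tau$.

The function $\Psi^o$ is linear, and each $\xi_t$ with $t\ge\tau$ has coefficient at least $1/(2M)$. Therefore

$$
\Psi^o(\theta)\ge\frac{\sigma}{2M}-c(1+\sqrt\sigma).
$$

Along a minimizing sequence, $\sigma$ is thus bounded, and so are the tails. A limit point of the tails satisfies every constraint that involves only the tail. By (4), the Riccati steps for $t=\tau-1,\dots,1$ complete it to a point of $\mathcal D$, and this point attains the infimum. ∎

The following result contains [4, Thm. 2].

**Theorem 2 (Statistical consistency).** *Under Assumptions 1–5, problem (11) has an optimal solution for every $M$. For any choice of optimal solutions $\theta_M^\star$, we have $\theta_M^\star\to\bar\theta$ almost surely as $M\to\infty$. In particular, $Q_M^\star\to\bar Q$ in probability.*

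*If, in addition, $\bar x$ and the $w_t$ have finite fourth moments, then $\mathbb E\|Q_M^\star-\bar Q\|_F^2=O(1/M)$.*

*Proof.* Existence is Lemma 3. Put $\hat Z_M:=\frac1M\sum_{i=1}^MY^i$. Since $\bar\theta$ is feasible, $\Psi^o(\theta_M^\star)\le\Psi^o(\bar\theta)$. By Lemma 1, this says that $\operatorname{tr}(\Delta H\,\hat Z_M)\le0$ at $\theta_M^\star$. Hence (10) holds with $\theta=\theta_M^\star$ and $\hat Z=\hat Z_M$. The strong law of large numbers gives $\hat Z_M\to Z$ almost surely, so $\theta_M^\star\to\bar\theta$ almost surely.

For the rate, note that $\|Q_M^\star-\bar Q\|_F\le\min\{2\varphi,\|\theta_M^\star-\bar\theta\|\}$. Thus (10) gives

$$
\|Q_M^\star-\bar Q\|_F\le(1+2\varphi)\,C\,\|\hat Z_M-Z\|_F .
$$

With finite fourth moments, $Y$ is square integrable, and $\mathbb E\|\hat Z_M-Z\|_F^2=\mathbb E\|Y-Z\|_F^2/M$. ∎

These bounds hold for all optimal solutions simultaneously. If the choice of $\theta_M^\star$ is not measurable, the statements therefore remain true with outer probability and outer expectation.

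**Remark 1.** Increasing any $\xi_t$ preserves feasibility, so $\mathcal D$ is not compact, contrary to [4, Lem. 2]. For the same reason, the quantity $\sup_{\mathcal D}|\Psi^o-\Psi|$ in [4, Lem. 3] is infinite whenever the empirical frequency of $\{s\le t\}$ differs from its probability for some $t<\nu$. The proof above shows that both theorems of [4] nevertheless hold, with no change to the estimator.

**Remark 2.** The bound (10) does not require $\|Q\|_F\le\varphi$. If this constraint is removed from (11), the feasible points with $\Psi^o(\theta)\le\Psi^o(\bar\theta)$ still form a nonempty compact set once $C\|\hat Z_M-Z\|_F<1$. Almost surely, minimizers then exist for all large $M$ and converge to $\bar\theta$. Consistency thus requires no prior knowledge of $\varphi$.

## 4 An illustrative example

In the smallest case, the consistency statement can be checked by hand. Let $n=m=1$, $A=B=1$, $N=\nu=2$ and $x^r_1=x^r_2=0$. With $p:=Q+Q/(1+Q)-P_1$, we have

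$$
2\psi(\theta)=Q(x_2^2-\Sigma_w)-\frac{Q}{1+Q}\,x_1^2+\big(p\,x_1^2-2\eta_1x_1+\xi_1\big).
$$

The last bracket is nonnegative on $\mathcal D$, and the Riccati step makes it zero. Let $\mu_t$ be the sample mean of $x_t^2$. When $\mu_1>0$ and $\mu_2>\Sigma_w$, the estimate $Q_M^\star$ is therefore the projection onto $[0,\varphi]$ of

$$
\sqrt{\frac{\mu_1}{\mu_2-\Sigma_w}}-1 .
$$

The closed loop is $x_2=x_1/(1+\bar Q)+w_1$. Under Assumptions 3–5, the expression above thus converges almost surely to $\bar Q$, in agreement with Theorem 2.

## 5 Conclusion and future work

For the convex tracking estimator of [4], under Assumptions 1–5, we have shown the following.

1. Uniqueness for the expected objective and statistical consistency are the cases $\hat Z=Z$ and $\hat Z=\hat Z_M$ of the single inequality (10).
2. The estimator exists for every data set, although its feasible set is unbounded.
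3. With independent, identically distributed trials, the whole parameter tuple converges almost surely. If fourth moments are finite, the weight estimate has mean squared error $O(1/M)$.

The constant $a$ in Lemma 2 is the smallest eigenvalue of an explicit quadratic form. Bounding it in terms of the controllability of $(A,B)$ and the initial covariance would show how the error depends on the experiment. It would also be of interest to carry the argument over to the setting of [5].
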